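\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\img}{im}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\OO}{\bm{\mathcal{O}}}
\renewcommand{\AA}{\bm{A}}
\newcommand{\CC}{\bm{C}}
\newcommand{\PP}{\bm{P}}
\newcommand{\PPsi}{\bm{\Psi}}
\newcommand{\TTheta}{\bm{\Theta}}
\newcommand{\GGamma}{\bm{\Gamma}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\zz}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\hh}{\bm{h}}

\title{\LARGE \bf A Short Proof of the Nullspace Characterization of Joint State and Sparse Input Recovery by $\ell_1$-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

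\begin{abstract}
Poe, Mallada and Vidal showed that $\ell_1$-minimization recovers the initial state and the sparse inputs of a linear dynamical system exactly when the system is observable over the horizon and a projected input-output matrix has a generalized nullspace property. Their proof passes through two lemmas, a reduced optimization problem and an external recovery theorem. In this work, we give (1) a self-contained proof that is a single chain of equivalences with one use of the triangle inequality, and (2) similarly short proofs of their injectivity theorem and their interpretable conditions. The inequality is classical. The saving comes from applying it, with its equality case, to state-input pairs with zero output. Necessity and sufficiency then need no separate arguments, and observability is the case in which the input vanishes.
\end{abstract}

\section{INTRODUCTION}

Many uniqueness questions in systems theory are settled by examining the trajectories whose output is zero. Observability, for example, asks that no nonzero initial state produce such a trajectory when the input is switched off \cite{kalman}. When the input is unknown too, one must examine every state-input pair with zero output.

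Sparse recovery has a parallel principle. Whether $\ell_1$-minimization recovers all sparse vectors depends only on the kernel of the measurement matrix, through the \emph{nullspace property} \cite{donoho,gn03,foucart}. Kaba et al.\ \cite{kaba} extended this criterion to every family of supports that is closed under taking subsets.

For linear dynamical systems (LDSs) with sparse inputs and an arbitrary initial state, Sefati et al.\ \cite{sefati} proposed an $\ell_1$ program, and sufficient conditions for its success were given in \cite{sefati,kafashan}. Poe, Mallada and Vidal \cite{pmv} then found necessary and sufficient conditions. The closest earlier result is due to Bandeira, Scheinberg and Vicente \cite{bsv}, who characterized the recovery of a vector with one $s$-sparse block and one dense block. Their argument adapts to the present setting, and it is the simplest complete one that we know of. We compare it with ours in Section~\ref{sec:compare}.

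We study an LDS $\Sigma=(\AA,\PPsi,\CC)$,
\begin{equation}\label{eq:sys}
\xx_{k+1}=\AA\xx_k+\PPsi\uu_k,\qquad \yy_k=\CC\xx_k,
\end{equation}
with $\xx_k\in\RR^n$, $\uu_k\in\RR^m$ and $\yy_k\in\RR^p$, over a horizon $N\ge1$. This note contributes:
\begin{enumerate}
\item A proof of the main theorem of \cite{pmv} (Theorem~\ref{thm:l1} here and there), for every system, horizon and sparsity pattern, that uses no lemma and no cited result.
\item Proofs of the injectivity theorem and the interpretable conditions of \cite{pmv} from the same starting point.
\item A check that the one inequality we use cannot be dispensed with.
\end{enumerate}

\section{PRELIMINARIES}

\subsection{Notation}
For a set $S$ of coordinates, $\hh_S$ is the vector that agrees with $\hh$ on $S$ and is zero elsewhere, so that $\hh=\hh_S+\hh_{S^c}$. For a matrix $\TTheta$, the submatrix of columns indexed by $S$ is $\TTheta_S$.

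\subsection{Sparsity Patterns and the Nullspace Property}
Throughout, $\Delta$ is an \emph{abstract simplicial complex} (ASC): a nonempty family of subsets of $\{0,\dots,m-1\}$ that is closed under taking subsets. A vector $\uu$ is \emph{$\Delta$-sparse} if its support is in $\Delta$, that is, if $\uu=\uu_S$ for some $S\in\Delta$.

We read a tuple $S=(S_0,\dots,S_{N-1})\in\Delta^N$ as the set of coordinates of $\RR^{mN}$ that selects $S_k$ in block $k$. An input $U=(\uu_0,\dots,\uu_{N-1})$ is \emph{$\Delta^N$-sparse} if every $\uu_k$ is $\Delta$-sparse, that is, if $U=U_S$ for some $S\in\Delta^N$.

\begin{definition}
A matrix $\TTheta$ is \emph{$\Delta$-injective} if it is injective on the $\Delta$-sparse vectors. It has the \emph{$\Delta$-nullspace property} ($\Delta$-NUP) if $\|\hh_S\|_1<\|\hh_{S^c}\|_1$ for all $\hh\in\ker\TTheta\setminus\{0\}$ and all $S\in\Delta$. The same terms are used with $\Delta^N$ in place of $\Delta$.
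\end{definition}

\subsection{The Recovery Problem}
The outputs $Y=(\yy_0,\dots,\yy_N)$ produced by an initial state $\xx$ and an input $U$ are $Y=\OO_N\xx+\GGamma_NU$. Block row $i$ of $\OO_N$ is $\CC\AA^i$. Block $(i,k)$ of $\GGamma_N$ is $\CC\AA^{i-k-1}\PPsi$ if $k<i$ and is zero otherwise, where $0\le i\le N$ and $0\le k<N$. Let $\PP_N^\perp$ be the orthogonal projection with kernel $\img\OO_N$. The program of \cite{sefati} is
\begin{equation}
\min_{\xx',U'}\|U'\|_1\quad\text{s.t.}\quad \OO_N\xx'+\GGamma_NU'=Y.
\tag{$D_1$}\label{eq:D1}
\end{equation}

\begin{definition}\label{def:rec}
Call a pair $(\xx,U)$ \emph{sparse} if $U$ is $\Delta^N$-sparse. The system $\Sigma$ is
\begin{itemize}
\item \emph{jointly $\Delta^N$-injective} if distinct sparse pairs have distinct outputs;
\item \emph{jointly $\Delta^N$-recoverable} if each sparse pair is the unique minimizer of \eqref{eq:D1} for its own output;
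\item \emph{input $\Delta^N$-recoverable} if each sparse pair is a minimizer of \eqref{eq:D1} for its own output, and all minimizers share its input.
\end{itemize}
\end{definition}

In \cite{pmv}, recoverability is phrased as uniqueness of sparse ``solutions.'' Definition~\ref{def:rec} spells this out in the sense of \cite[Thm.~2]{kaba}, the result on which the proof in \cite{pmv} rests. It implies the weaker statement that a sparse pair which happens to be a minimizer is the only one. That weaker reading would make Theorem~\ref{thm:l1} false. Indeed, take $N=1$, $\AA=0$, $\CC=1$, $\PPsi=[1\;\;2]$ and $1$-sparse inputs. Then \eqref{eq:D1} always has the single minimizer $(y_0,(0,y_1/2))$, yet $(2,-1)\in\ker\GGamma_1$ violates the nullspace property.

\section{NECESSARY AND SUFFICIENT CONDITIONS FROM PAIRS WITH ZERO OUTPUT}

Two pairs have the same output exactly when their difference lies in
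\[
\ZZ_N:=\{(\zz,H):\OO_N\zz+\GGamma_NH=0\}.
\]
By this definition and $\ker\PP_N^\perp=\img\OO_N$,
\begin{align}
(\zz,0)\in\ZZ_N&\iff \zz\in\ker\OO_N,\label{eq:state}\\
\exists\zz:\ (\zz,H)\in\ZZ_N&\iff H\in\ker\PP_N^\perp\GGamma_N.\label{eq:input}
\end{align}
No other preparation is needed, and the two theorems below are proved independently of each other.

We begin with well-posedness. This is Theorem~1 of \cite{pmv}, whose rank condition builds on \cite{kafashan}.

\begin{theorem}[Injectivity]\label{thm:l0}
For any ASC $\Delta$ and system $\Sigma$, the following are equivalent:
\begin{enumerate}
\item $\Sigma$ is jointly $\Delta^N$-injective.
\item $\CC\PPsi$ is $\Delta$-injective, and $\rank[\OO_N\;(\GGamma_N)_T]=n+\rank(\GGamma_N)_T$ whenever $T=S\cup S'$ with $S,S'\in\Delta^N$.
\item $\ker\OO_N=0$ and $\PP_N^\perp\GGamma_N$ is $\Delta^N$-injective.
\end{enumerate}
\end{theorem}
\begin{proof}
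The differences of sparse inputs are exactly the vectors supported in some $T=S\cup S'$, since such a vector $H$ equals $H_S-(-H_{S'\setminus S})$. So 1) says that no nonzero $(\zz,H)\in\ZZ_N$ has $H$ supported in such a $T$. By \eqref{eq:state} for $H=0$ and \eqref{eq:input} for $H\ne0$, this is 3).

The same statement says that each $[\OO_N\;(\GGamma_N)_T]$ has independent columns, i.e., that both inequalities in
\[
\rank[\OO_N\;(\GGamma_N)_T]\le n+\rank(\GGamma_N)_T\le n+|T|
\]
are equalities. The first equality is the rank condition in 2). The second, for all $T$, says that $\GGamma_N$ is $\Delta^N$-injective. This forces $\CC\PPsi$ to be $\Delta$-injective, because $\GGamma_N$ maps $(0,\dots,0,\uu)$ to $(0,\dots,0,\CC\PPsi\uu)$. The converse also holds: if $U$ and $U'$ first differ in block $k$, then block $k+1$ of $\GGamma_N(U-U')$ is $\CC\PPsi(\uu_k-\uu_k')$.
\end{proof}

We now turn to the main theorem. The idea is to fix a pair with zero output and ask which sparse input it competes with best.

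\begin{theorem}[Recoverability]\label{thm:l1}
For any ASC $\Delta$ and system $\Sigma$, the following are equivalent:
\begin{enumerate}
\item $\Sigma$ is jointly $\Delta^N$-recoverable with \eqref{eq:D1}.
\item $\ker\OO_N=0$ and $\PP_N^\perp\GGamma_N$ has the $\Delta^N$-NUP.
\end{enumerate}
\end{theorem}
\begin{proof}
For the output of $(\xx,U)$, the feasible set of \eqref{eq:D1} is $(\xx,U)-\ZZ_N$. So 1) says that, for every nonzero $(\zz,H)\in\ZZ_N$ and every $S\in\Delta^N$,
\begin{equation}\label{eq:gap}
\|U-H\|_1-\|U\|_1>0\quad\text{whenever } U=U_S.
\end{equation}
For such $U$, the left side is
\begin{multline}\label{eq:tri}
\|H_{S^c}\|_1+\|U-H_S\|_1-\|U\|_1\\ \ge\|H_{S^c}\|_1-\|H_S\|_1,
\end{multline}
with equality at $U=H_S$. Hence \eqref{eq:gap} is equivalent to
\begin{equation}\label{eq:nup}
\|H_S\|_1<\|H_{S^c}\|_1.
\end{equation}
A pair with $H=0$ violates \eqref{eq:nup}, and by \eqref{eq:state} there is no such nonzero pair exactly when $\ker\OO_N=0$. By \eqref{eq:input}, the pairs with $H\ne0$ satisfy \eqref{eq:nup} for all $S$ exactly when $\PP_N^\perp\GGamma_N$ has the $\Delta^N$-NUP.
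\end{proof}

The two requirements in 2) are therefore the single inequality \eqref{eq:nup}, imposed on all nonzero pairs with zero output. The proof does not use the block structure of $\OO_N$ or $\GGamma_N$, so it applies unchanged to time-varying systems and to systems with feedthrough.

\section{INTERPRETABLE CONDITIONS}

Input recoverability is the statement \eqref{eq:gap} for the pairs with $H\neq0$ alone. The proof above thus also gives:

\begin{corollary}\label{cor:input}
$\Sigma$ is input $\Delta^N$-recoverable if and only if $\PP_N^\perp\GGamma_N$ has the $\Delta^N$-NUP.
\end{corollary}

The two horizon-free recovery conditions of \cite[Props.~3 and~4]{pmv} follow directly.

\subsection{A Necessary Condition}
\begin{proposition}
If $\Sigma$ is input $\Delta^N$-recoverable, then $\CC\PPsi$ has the $\Delta$-NUP.
\end{proposition}
\begin{proof}
Let $\hh\in\ker\CC\PPsi\setminus\{0\}$ and $R\in\Delta$. Then $H=(0,\dots,0,\hh)$ lies in $\ker\GGamma_N$. Apply Corollary~\ref{cor:input} with this $H$ and $S=(R,\dots,R)$.
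\end{proof}

\subsection{A Sufficient Condition}
\begin{proposition}
$\Sigma$ is input $\Delta^N$-recoverable for all $N\ge1$ exactly when $\PP_1^\perp\GGamma_1$ has the $\Delta$-NUP.
\end{proposition}
\begin{proof}
Necessity is Corollary~\ref{cor:input} with $N=1$. For sufficiency, let $(\zz,H)\in\ZZ_N$ with $H=(\hh_0,\dots,\hh_{N-1})\ne0$, and let $\zz_k$ be the states it generates through \eqref{eq:sys}. The outputs at times $k$ and $k+1$ vanish, so $(\zz_k,\hh_k)\in\ZZ_1$, and $\hh_k\in\ker\PP_1^\perp\GGamma_1$ by \eqref{eq:input}. For $S\in\Delta^N$, summing $\|(\hh_k)_{S_k}\|_1<\|(\hh_k)_{S_k^c}\|_1$ over the nonzero $\hh_k$ gives \eqref{eq:nup}.
\end{proof}

\section{COMPARISON WITH EARLIER PROOFS}\label{sec:compare}

\subsection{What Is Borrowed and What Is Removed}
The estimate \eqref{eq:tri} and the test vector $H_S$ are the ingredients of the classical nullspace theorem \cite{donoho,gn03}, \cite[Sec.~4.1]{foucart}, and we claim neither. Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite[Lem.~3.1]{jkn} use the same estimate to prove sufficiency for recovering a linear image of a signal, which here would be the input. The equivalence of \eqref{eq:gap} and \eqref{eq:nup} is in substance the known description of the $\ell_1$ tangent cones at sparse vectors, as in \cite{rba}.

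What is simpler is the route from these ingredients to the theorem. Written out in full, the proof in \cite{pmv} has five parts:
\begin{enumerate}
\item a lemma reducing joint recovery to input recovery;
\item a passage from \eqref{eq:D1} to a projected program;
\item a lemma identifying $\Delta^N$ with an ASC;
\item the necessity half of \cite[Thm.~2]{kaba};
\item the sufficiency half of \cite[Thm.~2]{kaba}.
\end{enumerate}
The direct proof in \cite[Thm.~3.1]{bsv} has three. It builds a test instance and a competing feasible point, dense block included, for necessity. It runs a separate chain of estimates for sufficiency. It then solves for the dense block.

Our proof replaces these by one minimization over $U$. The minimum is attained, so both implications come at once. The state stays in the kernel, so it is never eliminated or reconstructed, and observability is read off from \eqref{eq:nup} at $H=0$.

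\subsection{The Remaining Inequality Is Needed}
Apart from unwinding definitions, the proof uses only the triangle inequality. Among separable costs, that inequality is equivalent to the theorem. The ``if'' part below is familiar in ordinary sparse recovery \cite{gn07}.

\begin{proposition}
Let $\phi:\RR\to\RR$ be even, continuous and strictly increasing on $[0,\infty)$, with $\phi(0)=0$. Replace $\|\bm v\|_1$ by $\sum_i\phi(v_i)$ in \eqref{eq:D1} and in the NUP. Then Theorem~\ref{thm:l1} holds for all $\Sigma$, $\Delta$ and $N$ if and only if $\phi(a+b)\le\phi(a)+\phi(b)$ for all $a,b\in\RR$.
\end{proposition}
\begin{proof}
If $\phi$ is subadditive, the proof of Theorem~\ref{thm:l1} applies as written. Otherwise, pick $a,b$ with $\phi(a+b)-\phi(a)>\phi(b)$. By continuity there is $c>|b|$ with $\phi(c)=\phi(a+b)-\phi(a)$. Take $N=1$, $\AA=0$, $\CC=1$, $\PPsi=[c\;\;{-b}]$ and $\Delta=\{\emptyset,\{0\}\}$. Then $\ker\OO_1=0$, and $\ker\PP_1^\perp\GGamma_1$ is spanned by $(b,c)$. Since $\phi(tb)<\phi(tc)$ for $t\ne0$, condition 2) holds. But the sparse input $(a+b,0)$ and the input $(a,-c)$ have the same output and the same cost, so 1) fails.
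\end{proof}

\section{CONCLUSIONS}

Joint recovery by \eqref{eq:D1} holds exactly when every nonzero state-input pair with zero output satisfies \eqref{eq:nup}, and this follows from one triangle inequality and its equality case. The same pairs give the injectivity theorem and the interpretable conditions of \cite{pmv}. The argument concerns a finite horizon. Infinite-horizon inversion with sparse inputs is treated by other methods in \cite{pmv24}.

\end{document}
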